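# Hybrid Federated Learning With a Raw-Data Budget: Round Lower Bounds for Span Protocols and a Dimension-Free Design

Claude

*Autonomous unpublished manuscript*

***Abstract*—In hybrid federated learning (FL), a client-device (CD) without privacy concerns may send raw data to the server. We ask how many communication rounds such uploads can save. Every sample loss has condition number at most $\kappa$, the target accuracy is $\varepsilon=\mathrm e^{-\ell}$ with $\ell\ge9$, and each of $K\ge2$ CDs with large equal datasets may upload $b$ samples in total. We consider span protocols on quadratic losses of arbitrary dimension, allowing unlimited local training and any choice of uploaded samples. For fixed $K$ and $\ell\le b\le\kappa\ell$, the optimal number of rounds is $\Theta(\sqrt{\kappa/b}\,\ell^{3/2})$. For fixed $\varepsilon$ and $\kappa\ge1+800K^3b$, it is $\Theta(\sqrt{\kappa/b})$ uniformly in $K$, so the uploads of different CDs do not add up. The upper bounds come from a splitting algorithm with exact local solves, which also covers non-quadratic losses whose Hessians vary by a bounded factor. For fixed $K\ge3$, fixed transmission times and large $\kappa$, the minimum communication latency in this class is $\Theta(\kappa^{1/3}\ell)$. It rises to $\Theta(\kappa^{1/2}\ell)$ if each CD must choose in advance between uploading data and training locally, or if two CDs are privacy-sensitive.**

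***Index Terms*—Federated learning, hybrid training, lower bounds, operator splitting.**

## I. Introduction

Communication rounds are a major source of latency in wireless FL. Huang, Dai, Wu, Quek and Shen [1] proposed to shorten training by letting each privacy-insensitive CD choose between local training and sending raw data to the server. They bounded the convergence of one update rule and optimized these binary choices together with the iteration counts and bandwidths. Their simulations show latency savings above 30%.

An analysis of one update rule does not show what a better protocol could do with the same raw data. We therefore give each CD a budget of raw samples and optimize over protocols. Two difficulties arise.

- *Uploaded samples can be chosen well and reused:* A lower bound must hold for every choice of samples and any amount of server computation on them.
- *Reuse creates dependence:* Later iterates depend on the uploaded samples. The usual remedy is uniform concentration, which introduces the model dimension into the bound.

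Our contributions are the following. All lower bounds and optimality statements concern span protocols (Definition 1) on quadratic losses, with $\ell\ge9$ and sufficiently large datasets.

- *A superlinear price of accuracy:* With $K$ equal CDs and budget $b$, the number of rounds is $\Omega(\ell\sqrt{\kappa\min\{1,\ell/(Kb)\}})$. The usual factor $\ell$ thus becomes $\ell^{3/2}$ (Theorem 1).
- *No worst-case gain from pooling:* If $\kappa\ge1+800K^3b$, then $\Omega(\ell\sqrt{\kappa/b})$ rounds are needed in high dimension, although the server holds $Kb$ samples (Theorem 2).
- *Algorithmic design:* For quadratic losses with arbitrary weights $w_k$ and budgets $b_k$, we achieve $O(\ell\sqrt{1+\kappa\sum_kw_k\min\{1,\ell/b_k\}})$ rounds in every dimension. Theorem 3 also gives a non-quadratic version.
- *Minimum latency:* For fixed $K\ge3$ and no privacy-sensitive CDs, the binary choice of [1] loses a factor $\Theta(\kappa^{1/6})$ in worst-case communication latency (Corollary 2).

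Section II discusses earlier work and Section III gives the model. Sections IV and V present the lower bounds and the algorithm. Section VI combines them, and Section VII concludes.

## II. Related Studies

- *Hybrid training and data sharing:* Hybrid architectures were proposed in [1] and [2]. Zhu and Ye [3] studied how a small shared dataset speeds up the alternating direction method of multipliers and conjugate gradients. These works analyze particular algorithms.

- *Preconditioning and sample reuse:* Statistical preconditioning was developed in [4], [5]. For ridge regression in dimension $d$, Hendrikx et al. [6] showed that $s$ server samples give relative condition number $O(1+\kappa\log(d)/s)$. For general smooth convex summands, variance reduction with fresh samples uses $\tilde O(1+\kappa/s)$ full gradients. Jin, Karmarkar, Sidford and Wang [7] improved this to $\tilde O(1+\sqrt{\kappa/s})$ by reusing samples, where $\tilde O$ hides polylogarithmic factors in the problem parameters. The bounds of [6], [7] are closest to ours, and they can be smaller when $\log d$ is small compared with $K\ell$. For fixed $K$ and quadratic losses, we use local training to remove the dimension, and we determine the exact power of $\ell$.

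- *Splitting methods:* Our iteration is Peaceman–Rachford splitting [8], which FedSplit [10] applies to FL to obtain $O(\sqrt\kappa\,\ell)$ rounds. Matrix-valued metrics for splitting were studied in [9]. Our addition is a metric built from an uploaded mini-batch, with an analysis that needs no spectral approximation.

- *Lower bounds:* Arjevani and Shamir [11] proved an $\Omega(\sqrt\kappa\,\ell)$ round bound without uploads, by dividing Nesterov's path [12] into odd and even links. We use their building block, and our case $b=0$ is essentially their result. Finite-sum bounds such as [13] charge for each oracle call, whereas an uploaded sample can be queried for free. The proof of Theorem 2 borrows symmetrization from the polynomial method [14]. Its use of a higher-order coefficient follows an idea from the direct product theorem for quantum search [15].

To our knowledge, matching bounds in terms of a raw-data budget were not known for protocols with local training.

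## III. System Model and Problem Formulation

### A. Loss Functions

CD $k$ holds $D_k$ samples with twice continuously differentiable losses $f_{k,i}:\mathbb R^d\to\mathbb R$. Its weight is $w_k=D_k/\sum_jD_j$. The goal is to minimize

$$F=\sum_{k=1}^Kw_kF_k,\qquad F_k=\frac1{D_k}\sum_{i=1}^{D_k}f_{k,i}.$$

No similarity between CDs is assumed. We impose the curvature assumption of [1] on each sample.

*Assumption 1:* For all $k,i,x$, we have $\gamma I\preceq\nabla^2f_{k,i}(x)\preceq LI$, where $\kappa=L/\gamma\ge2$.

*Assumption 2:* Whoever holds sample $(k,i)$ can compute a symmetric matrix $C_{k,i}$ such that, for all $x$,

$$\chi^{-1/2}C_{k,i}\preceq\nabla^2f_{k,i}(x)\preceq\chi^{1/2}C_{k,i}.$$

Assumption 2 only introduces the parameter $\chi\ge1$. It always holds with $\chi=\kappa$ and $C_{k,i}=\sqrt{\gamma L}\,I$. For quadratic losses we take $C_{k,i}$ to be the Hessian, so $\chi=1$.

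### B. Training Accuracy

Training starts at $0$. Let $x^*$ minimize $F$, and put $\Delta=\langle\nabla F(0),-x^*\rangle$ and $\ell=\ln(1/\varepsilon)$. An output $\hat x$ is *$\varepsilon$-accurate* if

$$\gamma\,\mathbb E\|\hat x-x^*\|^2\le\varepsilon\Delta.\tag{1}$$

The criterion of [1] is $\mathbb EF(\hat x)-F^*\le\varepsilon(F(0)-F^*)$. For quadratic losses it implies (1), since $\Delta=2(F(0)-F^*)$. Our lower bounds therefore apply to it.

Conversely, $\Delta\le2\kappa(F(0)-F^*)$ always holds, so (1) with accuracy $\varepsilon/\kappa^2$ implies the criterion of [1]. This changes $\ell$ by a factor of at most three when $\varepsilon\le1/\kappa$.

### C. Hybrid Protocols

In each round, the CDs compute and transmit, and then the server computes and replies. Over the whole run, CD $k$ may send the server at most $b_k$ distinct raw samples, where $b_k$ is an integer. The server keeps these samples and does not forward them. A privacy-sensitive CD has $b_k=0$.

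*Definition 1:* A *span protocol* behaves as follows on quadratic losses $f_{k,i}(x)=\frac12x^\top H_{k,i}x-a_{k,i}^\top x$.

- A party holding sample $(k,i)$ holds the vector $a_{k,i}$ and may multiply any vector it holds by $H_{k,i}$.
- Parties may form linear combinations of their vectors and send any number of vectors per round.
- The output is a vector held by the server.

Computation is unlimited. The coefficients and the uploaded samples may be chosen randomly, adaptively, and with knowledge of the entire instance.

This is a structural assumption in the style of [11]. It permits stochastic gradient, proximal and Newton steps, because the inverse of a matrix is a polynomial in that matrix. One global iteration of [1] takes at most two such rounds, including the collection of the global gradient used in its update.

### D. Problem Formulation

Suppose a round takes time $t_{\rm r}$, and a CD needs time $t_{\rm s}$ to upload one sample on its own frequency band. A protocol with at most $n$ rounds has communication latency

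$$T=t_{\rm r}\,n+t_{\rm s}\max_kb_k.\tag{2}$$

Computation time is not charged. We seek the least $n$ for given budgets, and then the least $T$, such that (1) holds for every instance in every dimension.

A protocol is *exclusive* if each CD is assigned in advance either to send no raw samples or to send only raw samples. This models the binary selection in [1].

## IV. Lower Bounds on the Number of Rounds

In this section, $\ell\ge9$, and there are $J\ge2$ CDs that each have $w_k\ge w$ and $b_k\le b$, where $b$ is an integer. All other CDs may upload their entire datasets. We consider any $n$-round span protocol that is $\varepsilon$-accurate on all quadratic instances satisfying Assumption 1.

*Theorem 1:* If these $J$ CDs have $D_k\ge2Jb$, then, with $\ell/0=\infty$,

$$n+1\ge\frac{\ell}{60}\sqrt{(\kappa-1)\,w\min\{J,\ \ell/b\}}.\tag{3}$$

The hard instance has dimension polynomial in $Jb$, $n$, $\kappa$ and $1/\varepsilon$.

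*Proof:* See Appendices A and B. ■

The extra factor $\sqrt\ell$ comes from rare curvature. Suppose a direction is curved only in a fraction of about $\ell/(8Jb)$ of the samples. It then escapes all uploads with probability well above $\varepsilon$. Such directions matter at accuracy $\varepsilon$, and the server can make progress on them only through rounds.

For $w=1/K$ and $J=K$, the bound (3) depends on the total budget $Kb$. The next result shows that, on ill-conditioned problems, this total can be worth as little as the budget of one CD.

*Theorem 2:* If $b\ge1$, these $J$ CDs have $D_k\ge8b$, and $(\kappa-1)w\ge800J^2b$, then

$$n+1\ge\frac{\ell}{1300}\sqrt{\frac{(\kappa-1)\,wJ}{b}}.\tag{4}$$

*Proof:* See Appendices A and C. ■

The instance for Theorem 2 consists of exponentially many paths. On the paths that carry the target signal, each link belongs to one random CD. A protocol that crosses these links quickly must add up the replies of many CDs. The same sums become very large on a second family of paths, whose links have many owners. Keeping them bounded costs order $\sqrt J$ rounds per link.

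## V. Proposed Algorithm

### A. Splitting in the Metric of an Uploaded Mini-Batch

For $0<\varepsilon<1$, the algorithm has $P=\lceil\log_2(2/\varepsilon)\rceil$ phases. Define

$$q_k=\lfloor b_k/P\rfloor,\qquad\theta_k=\frac1{\max\{q_k,1\}},\qquad\bar\theta=\sum_kw_k\theta_k,\qquad R=\sqrt{\chi+\kappa\bar\theta}.$$

We shift strong convexity toward CDs with small budgets by setting

$$\gamma_k=\frac\gamma2\Big(1+\frac{\theta_k}{\bar\theta}\Big),\qquad G_k(x)=F_k(x)+\frac{\gamma_k-\gamma}2\|x\|^2.$$

Since $\sum_kw_k\gamma_k=\gamma$, we still have $\sum_kw_kG_k=F$.

**Algorithm 1: Hybrid Splitting**

1. Each CD sets $z_k=0$. Steps 2–4 are performed $P$ times.
2. CD $k$ uploads $q_k$ independent uniform samples from its dataset. Let $\hat C_k$ be the mean of their matrices $C_{k,i}$, with $\hat C_k=0$ if $q_k=0$. The CD and the server both form $M_k=\hat C_k+R\gamma_kI$.
3. The server draws a phase length uniformly from $\{1,\dots,\lceil12R\rceil\}$.
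4. For that many rounds:
   - CD $k$ sends $u_k=M_kz_k-\nabla G_k(z_k)$.
   - The server broadcasts $y=(\sum_kw_kM_k)^{-1}\sum_kw_ku_k$.
   - CD $k$ replaces $z_k$ by the minimizer of $G_k(z)+\frac12z^\top M_kz-\langle2M_ky-u_k,z\rangle$.
5. The CDs send $z_k$, and the server outputs $\hat x=\sum_kw_kz_k$.

The samples in Step 2 travel with the first message of the phase. On quadratic losses, Algorithm 1 is a span protocol.

### B. Convergence Analysis

Write $\|v\|_A^2=v^\top Av$, $\delta_k=z_k-x^*$ and $g_k=\nabla G_k(z_k)-\nabla G_k(x^*)$. We track

$$\mathcal E=\sum_kw_k\langle\delta_k,g_k\rangle,\qquad\Phi=\sum_kw_k\|M_k\delta_k-g_k\|^2_{M_k^{-1}}.$$

The first lemma is the classical energy identity for Peaceman–Rachford splitting. It holds for every realization of the mini-batches.

*Lemma 1:* Each round of Step 4 satisfies $\Phi^+=\Phi-4\mathcal E^+$, where $+$ marks updated values.

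*Proof:* Let $u_k^*=M_kx^*-\nabla G_k(x^*)$, so that $u_k-u_k^*=M_k\delta_k-g_k$. Since $\sum_kw_k\nabla G_k(x^*)=0$,

$$\sum_kw_kM_k(y-x^*)=\sum_kw_k(u_k-u_k^*).\tag{5}$$

The optimality condition of the local problem gives

$$M_k\delta_k^++g_k^+=2M_k(y-x^*)-(u_k-u_k^*).$$

Expanding the squared norms and using (5) yields $\sum_kw_k\|M_k\delta_k^++g_k^+\|^2_{M_k^{-1}}=\Phi$. Changing the sign of each $g_k^+$ subtracts $4\mathcal E^+$. ■

The mini-batch therefore needs to be accurate only on the error present at the start of its phase. That error is independent of the mini-batch, so a variance bound suffices.

*Lemma 2:* Condition on the models $z_k$ at the start of a phase. Then $\mathbb E\Phi\le24R\,\mathcal E$ after Step 2.

*Proof:* Fix $k$ and drop it from $\delta_k$, $g_k$ and $M_k$. Put $\mathcal E_k=\langle\delta,g\rangle$ and

$$A_i=\int_0^1\nabla^2f_{k,i}(x^*+t\delta)\,dt.$$

Let $A$ be the mean of the $A_i$ over the dataset, and $\hat A$ their mean over the mini-batch, with $\hat A=0$ if $q_k=0$. Then $g=A\delta+(\gamma_k-\gamma)\delta$. Since $A\succeq\gamma I$ and $\gamma_k\ge\gamma/2$,

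$$\gamma_k\|\delta\|^2\le\mathcal E_k,\qquad\delta^\top A\delta\le2\mathcal E_k.$$

Assumption 2 now gives

$$\mathbb E\|\delta\|_M^2\le\sqrt\chi\,\delta^\top A\delta+R\gamma_k\|\delta\|^2\le3R\mathcal E_k.$$

Next write $g=\hat A\delta+(A-\hat A)\delta+(\gamma_k-\gamma)\delta$. We bound the expected squared $M^{-1}$-norm of each term.

- We have $0\preceq\hat A\preceq RM$, and hence $\hat AM^{-1}\hat A\preceq R\hat A$. The first term contributes at most $2R\mathcal E_k$.
- Independence and $A_i^2\preceq LA_i$ give $\mathbb E\|(A-\hat A)\delta\|^2\le\theta_kL\,\delta^\top A\delta$, which also holds if $q_k=0$. Moreover, $M\succeq R\gamma_kI$ and $\theta_kL/\gamma_k\le2\kappa\bar\theta\le2R^2$. The second term contributes at most $4R\mathcal E_k$.
- Since $|\gamma_k-\gamma|\le\gamma_k$ and $R\ge1$, the third term contributes at most $R\mathcal E_k$.

Thus $\mathbb E\|g\|^2_{M^{-1}}\le3(2+4+1)R\mathcal E_k$. Use $\|M\delta-g\|^2_{M^{-1}}\le\|\delta\|_M^2+\|g\|^2_{M^{-1}}$ and sum over $k$ with weights $w_k$. ■

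### C. Complexity Analysis

*Theorem 3:* Under Assumptions 1 and 2, Algorithm 1 is $\varepsilon$-accurate and respects all budgets. Apart from raw samples, each party sends one vector per round. In every dimension, the number of rounds is at most

$$P\left\lceil12\sqrt{\chi+\kappa\sum_kw_k\min\{1,\ 2P/b_k\}}\ \right\rceil+1.\tag{6}$$

*Proof:* Let $\mathcal E^{(t)}$ be the value after $t$ rounds of a phase, as if the phase ran to its maximum length. Since $\Phi\ge0$, Lemmas 1 and 2 give

$$\sum_{t=1}^{\lceil12R\rceil}\mathbb E\,\mathcal E^{(t)}\le6R\,\mathcal E^{(0)}.$$

The random phase length therefore at least halves $\mathcal E$ in expectation. Initially $\mathcal E=\Delta$, so $\mathbb E\mathcal E\le\varepsilon\Delta/2$ after $P$ phases. Accuracy follows from

$$\gamma\|\hat x-x^*\|^2\le\gamma\sum_kw_k\|\delta_k\|^2\le2\mathcal E.$$

Finally, CD $k$ uploads at most $Pq_k\le b_k$ samples, and $\theta_k\le\min\{1,2P/b_k\}$. ■

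The parameter $\chi$ enters (6) additively. The order of the quadratic bound is thus preserved whenever $\chi$ is at most the second term under the square root.

## VI. Optimal Rounds and Latency

We now take equal datasets, $\ell\ge9$, and span protocols on quadratic losses. At least one round is always needed, so $n\ge(n+1)/2$.

*Corollary 1:* Let $K\ge2$. Suppose $\alpha K\ne1$ CDs are privacy-sensitive and the others have budget $b$, where $1\le b\le\kappa\ell$ and $D_k\ge4Kb$. Put

$$\bar n=\ell\sqrt{\kappa\min\{1,\ \alpha+\ell/b\}}.$$

The optimal number of rounds satisfies $c_1\bar n/\sqrt K\le n^*\le c_2\bar n$, with absolute constants $c_1,c_2>0$. If $\kappa\ge1+800K^3b$, then also $n^*\ge c_1\bar n/\sqrt\ell$.

*Proof:* The upper bound follows from (6), using $P\le2\ell$ and $\kappa\min\{1,\ell/b\}\ge1$. Theorem 1 applied to the privacy-sensitive CDs gives $\Omega(\ell\sqrt{\alpha\kappa})$. Applied to all CDs, it gives $\Omega(\ell\sqrt{\kappa\min\{1,\ell/b\}/K})$. Under the additional condition, Theorem 2 applied to all CDs gives $\Omega(\ell\sqrt{\kappa/b})$. Taking maxima proves both lower bounds. ■

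Setting $\alpha=0$ gives the two round complexities in the abstract. For $\alpha>0$, Theorem 1 shows that uploads can save at most a factor $O(1/\sqrt\alpha)$ relative to the $O(\sqrt\kappa\,\ell)$ rounds achievable without them. Theorem 3 attains this order with $\lceil\ell/\alpha\rceil$ samples per CD, provided $\alpha\kappa\ge1$. At the fraction $\alpha=0.2$ used in the simulations of [1], the worst-case gain is therefore a constant factor.

*Corollary 2:* Fix $K\ge3$ and $t_{\rm r},t_{\rm s}>0$. Let $\kappa$ be sufficiently large and $D_k\ge4K\ell\sqrt\kappa$.

1. If no CD is privacy-sensitive, the minimum of (2) is $\Theta(\kappa^{1/3}\ell)$.
2. If the protocol must be exclusive, or if at least two CDs are privacy-sensitive, the minimum is $\Theta(\kappa^{1/2}\ell)$.

*Proof:* For the first claim, use Algorithm 1 with $b=\lceil\kappa^{1/3}\ell\rceil$. A larger maximum budget already costs $\Omega(\kappa^{1/3}\ell)$ in uploads. Otherwise, (3) forces $\Omega(\kappa^{1/3}\ell)$ rounds.

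For the second claim, Algorithm 1 with zero budgets gives the upper bound. If two CDs send no samples, (3) with $J=2$ and $b=0$ gives the lower bound.

In the remaining case, the protocol is exclusive and two CDs send only samples. Suppose both budgets are at most $b=\lceil\ell\sqrt\kappa\rceil$, and build the instance of Theorem 1 on these two CDs. All other Hessians are $\gamma I$, so the output stays in the space $V_0$ of Appendix A. The proof of (3) then applies with $n=0$. Its right side grows at least as $\kappa^{1/4}$, a contradiction. Hence one budget exceeds $\ell\sqrt\kappa$. ■

Up to logarithmic factors, the upper bound of order $\kappa^{1/3}$ also follows from [7]. Corollary 2 removes the extra factors and shows that the result cannot be improved within the span class.

## VII. Conclusion

For span protocols on quadratic losses with a fixed number of CDs, we have determined how a raw-data budget trades against communication rounds over the range of Corollary 1. The optimal communication latency requires CDs that both upload data and train locally.

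Several questions remain open. When $K$ and $\ell$ both grow, our bounds for large $\kappa$ differ by a factor $O(\sqrt{\min\{K,\ell\}})$. We do not know whether the term $\chi$ in (6) is necessary. Our hard instances use high-rank sample Hessians, so they do not settle the case of linear regression. Extensions beyond span protocols, and a latency model that charges for computation, are also left open.

## Appendix A: Common Construction

*Reachable vectors.* In our instances, all samples have the same linear term $a$, so $\Delta=a^\top x^*\ge\gamma\|x^*\|^2$. For a given run, let $\mathcal A_k$ be the algebra generated by $I$ and the sample Hessians of CD $k$. Let $\mathcal A_0$ be the algebra generated by $I$ and all Hessians uploaded during the run. Define

$$V_0=\mathcal A_0a,\qquad V_{t+1}=\operatorname{span}\bigcup_{k=1}^K\mathcal A_0\mathcal A_kV_t.$$

By induction on the rounds, the output lies in $V_n$. If the protocol is $\varepsilon$-accurate, some run has an output $x\in V_n$ with

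$$\gamma\|x-x^*\|^2\le\varepsilon\Delta.\tag{7}$$

After constructing each instance, we fix such a run.

*Sample types.* From the $J$ CDs, choose disjoint *odd* and *even* groups, each of size $h=\lfloor J/2\rfloor\ge J/3$. Call their union $\mathcal J$.

Given $m\le D_k$, divide the samples of each $k\in\mathcal J$ into $m$ types of size $\lfloor D_k/m\rfloor\ge D_k/(2m)$, possibly with leftovers. Type $\tau$ receives the Hessian $\gamma I+\lambda_k\Pi_{k,\tau}$, where $\Pi_{k,\tau}$ is an orthogonal projection and

$$\lambda_k=\frac{(L-\gamma)wD_k}{2mw_k\lfloor D_k/m\rfloor}\le L-\gamma.$$

All other samples have Hessian $\gamma I$. Assumption 1 holds, and

$$\nabla^2F=\gamma I+\frac{(L-\gamma)w}{2m}\sum_{k\in\mathcal J}\sum_{\tau=1}^m\Pi_{k,\tau}.\tag{8}$$

*Paths.* A path has orthonormal nodes $\mathbf e_0,\dots,\mathbf e_N$. Link $t$ is the projection

$$E_t=\tfrac12(\mathbf e_{t-1}-\mathbf e_t)(\mathbf e_{t-1}-\mathbf e_t)^\top.$$

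Any sum of distinct links of the same parity is again a projection.

*Lemma 3:* Let $c>0$, and define $\omega$ by $2\sinh(\omega/2)=\sqrt{\gamma/c}$, so that $\omega\le\sqrt{\gamma/c}$. Let $\psi=(\gamma I+2c\sum_tE_t)^{-1}\mathbf e_0$. If $\Lambda\ge1$ is an integer and $N\ge\Lambda+1/\omega$, then

$$\gamma\psi_0\ge1-\mathrm e^{-\omega},\qquad\gamma\sum_{t\ge\Lambda}\psi_t^2\ge\tfrac13\mathrm e^{-2\omega\Lambda}\psi_0.$$

*Proof:* Substitution shows that $\psi_t$ is a positive multiple of $\cosh(\omega(N+\frac12-t))$. With $\rho=\mathrm e^{-\omega}$, this gives $\psi_t\ge\rho^t\psi_0$. Since $c(1-\rho)^2=\gamma\rho$, the equation at node $0$ yields

$$1=\gamma\psi_0+c(\psi_0-\psi_1)\le\frac{\gamma\psi_0}{1-\rho}.$$

Consequently,

$$\gamma\sum_{t\ge\Lambda}\psi_t^2\ge\gamma\psi_0^2\rho^{2\Lambda}\frac{1-\mathrm e^{-2}}{1-\rho^2}\ge\frac{1-\mathrm e^{-2}}2\rho^{2\Lambda}\psi_0.\qquad■$$

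## Appendix B: Proof of Theorem 1

First let $b\ge1$. Put $s=Jb$, $m=2s$ and $j=\min\{s,\lfloor\ell/4\rfloor\}$.

A uniform $j$-subset of the $m$ types avoids a given set of at most $s$ types with probability at least

$$\prod_{i=0}^{j-1}\frac{s-i}{2s-i}\ge\binom{2s}{s}^{-j/s}\ge4^{-j}.$$

The first inequality holds because the factors decrease in $i$.

Draw $B=16s\,4^j$ such subsets independently. By the Chernoff bound, the probability that fewer than $\frac12B4^{-j}$ of them avoid the given set is at most $\mathrm e^{-2s}$. There are at most $4^s$ sets to consider, and $4^s\mathrm e^{-2s}<1$. We can thus fix subsets $\mathcal T_1,\dots,\mathcal T_B$ such that every set of at most $s$ types is avoided by at least $\frac12B4^{-j}$ of them.

Take $B$ orthogonal copies of the path, and let $a$ equal $\mathbf e_0$ on each. On copy $\beta$, let $\Pi_{k,\tau}$ be the sum of all links with the parity of $k$'s group if $\tau\in\mathcal T_\beta$, and zero otherwise. By (8), each copy has the Hessian of Lemma 3 with

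$$c=\frac{(L-\gamma)whj}{8Jb}\ge\frac{(L-\gamma)w}{144}\min\{J,\ell/b\}.\tag{9}$$

Here we used $\lfloor\ell/4\rfloor\ge\ell/6$. Choose $N=\lceil n+1+1/\omega\rceil$. Then $\Delta=B\psi_0$.

The uploads from $\mathcal J$ involve at most $s$ types. On each copy whose subset avoids these types, $\mathcal A_0$ acts by scalars. Each $\mathcal A_k$ acts there by combinations of $I$ and one parity sum, so a round extends the support by at most one node. Hence $x$ vanishes beyond node $n$ on at least $\frac12B4^{-j}$ copies. Lemma 3 and (7) give

$$\varepsilon\ge\tfrac16\,4^{-j}\mathrm e^{-2\omega(n+1)}.$$

Since $\ell\ge9$ and $j\le\ell/4$, it follows that $n+1\ge\ell/(5\omega)$. Combining this with $\omega\le\sqrt{\gamma/c}$ and (9) proves (3). The dimension is $B(N+1)$, and $4^j\le1/\varepsilon$.

For $b=0$, use one type and one path, and give each CD in $\mathcal J$ its parity sum. Then $c=(L-\gamma)wh/4$ and $\varepsilon\ge\frac13\mathrm e^{-2\omega(n+1)}$, which again implies (3). ■

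## Appendix C: Proof of Theorem 2

### A. Parameters and Instance

Take $m=8b$ and $c=(L-\gamma)w/(32b)$. The hypothesis gives $\omega\le1/(5J)$. Put $\Lambda=\lfloor\ell/(5\omega)\rfloor$ and $N=\lceil\Lambda+1/\omega\rceil$. Then

$$\Lambda\ge9J,\qquad\Lambda\ge\frac{\ell}{6\omega},\qquad\frac1\Lambda\le\omega\le\frac1{10}.\tag{10}$$

Since $22\cdot6\sqrt{96}<1300$, it suffices to derive a contradiction from

$$n+1\le\Lambda\sqrt h/22.\tag{11}$$

A *pattern* $O=(O_1,\dots,O_\Lambda)$ assigns to each link $t\le\Lambda$ a set of owners from the group of the same parity. Each later link has one fixed owner from its group. Let $W_k(O)$ be the sum of the links owned by $k$.

There is one path for every pair $(\boldsymbol\tau,O)$, where $\boldsymbol\tau\in\{1,\dots,m\}^{\mathcal J}$. On that path, $\Pi_{k,\tau}$ equals $W_k(O)$ if $\tau=\tau_k$, and zero otherwise. By (8), the Hessian there is $\gamma I+2c\sum_kW_k(O)$.

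We weight the paths using two distributions.

- Under $\mu_0$, the vector $\boldsymbol\tau$ is uniform. Independently, each $O_t=\{o_t\}$ consists of one uniform member of its group.
- Under $\mu_1$, first draw from $\mu_0$. Independently draw a uniform subset $S'\subseteq\mathcal J$ and a uniform $p\in[0,1]$. Whenever $o_t\notin S'$, replace $O_t$ by a set containing each group member outside $S'$ independently with probability $p$.

Let $\psi$ be as in Lemma 3, and put $\mu=\mu_0+\gamma\psi_0\mu_1$. This measure is positive on every pair. Let the component of $a$ on each path be $\sqrt{\mu(\boldsymbol\tau,O)}\,\mathbf e_0$, and write the component of $x$ as $\sqrt{\mu(\boldsymbol\tau,O)}\,x(\boldsymbol\tau,O)$.

In this normalization, $x^*(\boldsymbol\tau,O)=\psi$ on the support of $\mu_0$. Every path Hessian is at least $\gamma I$, so

$$\Delta\le\psi_0+\gamma\psi_0/\gamma=2\psi_0.$$

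Write the restriction of $\psi$ to nodes $t\ge\Lambda$ as $\sigma v$, with $\sigma>0$ and $\|v\|=1$. Define $\phi(\boldsymbol\tau,O)=\langle v,x(\boldsymbol\tau,O)\rangle$. By (7), $\|x\|^2\le4\Delta/\gamma\le8\psi_0/\gamma$. Therefore

$$\mathbb E_{\mu_0}(\phi-\sigma)^2\le\|x-x^*\|^2,\qquad\mathbb E_{\mu_1}\phi^2\le8/\gamma^2.\tag{12}$$

### B. Reduction to a Univariate Polynomial

Let $S(\boldsymbol\tau)$ be the set of $k\in\mathcal J$ that uploaded a sample of type $\tau_k$. Fix $\boldsymbol\tau$. Since $x\in V_n$, the function $x(\boldsymbol\tau,\cdot)$ is a linear combination of products

$$W_{k_1}(O)\cdots W_{k_i}(O)\,\mathbf e_0.$$

The coefficients do not depend on $O$, and each product has at most $n$ factors whose index lies outside $S(\boldsymbol\tau)$.

Thus $\phi$ is a multilinear polynomial in the indicators $\mathbf 1[k\in O_t]$, of degree at most $n$ in those with $k\notin S(\boldsymbol\tau)$. Moreover, every monomial involves every link $t\le\Lambda$. Indeed, a product of links that omits $E_t$ maps $\mathbf e_0$ into the span of the nodes below $t$, which is orthogonal to $v$.

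Let $U=\{t\le\Lambda:o_t\notin S(\boldsymbol\tau)\}$ and $r=|U|$. Define the *context* $\zeta=(\boldsymbol\tau,U,(o_t)_{t\notin U})$. Let $h_t$ be the number of members of link $t$'s group outside $S(\boldsymbol\tau)$.

Given $\zeta$, substitute the known owners of the links outside $U$. For $t\in U$, set the indicators with $k\in S(\boldsymbol\tau)$ to zero. The remaining polynomial has degree at most $n$, and each of its monomials involves all links in $U$. Let $\Sigma_\zeta$ be the sum of its coefficients of degree exactly $r$.

Under $\mu_0$, each link has one owner, so monomials of degree above $r$ vanish. Hence

$$\bar\phi_\zeta:=\mathbb E_{\mu_0}[\phi\mid\zeta]=\Sigma_\zeta\Big/\prod_{t\in U}h_t.\tag{13}$$

Under $\mu_1$, condition on $\zeta$, on $p$, and on the event $S'=S(\boldsymbol\tau)$. The remaining indicators are then independent with mean $p$. The conditional mean of $\phi$ is thus a polynomial $Q_\zeta(p)$ of degree at most $n$, whose coefficient of $p^r$ is $\Sigma_\zeta$.

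The event $S'=S(\boldsymbol\tau)$ has probability at least $2^{-J}$ and is independent of $(\zeta,p)$. With $\|\cdot\|_2$ denoting the norm of $L^2[0,1]$, Jensen's inequality and (12) give

$$\mathbb E_\zeta\|Q_\zeta\|_2^2\le8\cdot2^J/\gamma^2.\tag{14}$$

### C. Bounding the Coefficient

Call $\zeta$ *good* if all $h_t\ge h/2$ and $r\ge\Lambda/2$. Each CD lies in $S(\boldsymbol\tau)$ with probability at most $1/8$. Markov's inequality, applied to both groups, shows that the first condition holds with probability at least $1/2$. Given such a $\boldsymbol\tau$, the variable $r$ stochastically dominates a binomial variable with parameters $\Lambda$ and $1/2$. Hence $\Pr(\text{good})\ge1/4$.

Fix a good context. For $r\le i\le n$, the coefficient of $p^r$ in the $i$-th orthonormal Legendre polynomial on $[0,1]$ has absolute value

$$\sqrt{2i+1}\,\frac{(i+r)!}{(i-r)!\,(r!)^2}\le\sqrt{2i+1}\Big(\frac{\mathrm e(n+1)}r\Big)^{2r}.$$

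This uses the arithmetic–geometric mean inequality and $r!\ge(r/\mathrm e)^r$. For $i<r$, the coefficient is zero. Expand $Q_\zeta$ in this basis and apply Cauchy–Schwarz, noting that $\sum_{i\le n}(2i+1)=(n+1)^2$. By (13),

$$|\bar\phi_\zeta|\le(n+1)\Big(\frac{2\mathrm e^2(n+1)^2}{hr^2}\Big)^r\|Q_\zeta\|_2\le(n+1)\,\mathrm e^{-\Lambda}\|Q_\zeta\|_2.$$

The last step uses (11), $r\ge\Lambda/2$ and $8\mathrm e^2/484\le\mathrm e^{-2}$. With (11) and (14), we obtain

$$\mathbb E[\bar\phi_\zeta^2\,\mathbf 1_{\rm good}]\le\frac{8h\,2^J\Lambda^2\mathrm e^{-2\Lambda}}{484\gamma^2}.\tag{15}$$

Lemma 3 and (10) give $\gamma^2\sigma^2\ge\mathrm e^{-\Lambda/5}/(6\Lambda)$. By (10), we also have $2h\,2^J\le4^J\le\mathrm e^{\Lambda/5}$ and $\Lambda^3\le\mathrm e^\Lambda$. These inequalities show that the right side of (15) is at most $\sigma^2/16$.

By (12), Jensen's inequality and the triangle inequality,

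$$\|x-x^*\|\ge\big(\mathbb E[(\bar\phi_\zeta-\sigma)^2\,\mathbf 1_{\rm good}]\big)^{1/2}\ge\frac\sigma2-\frac\sigma4.$$

Finally, Lemma 3, $\Delta\le2\psi_0$ and $\ell\ge9$ give

$$\gamma\|x-x^*\|^2\ge\frac{\mathrm e^{-2\omega\Lambda}\psi_0}{48}\ge\frac{\mathrm e^{-2\ell/5}}{96}\Delta>\varepsilon\Delta.$$

This contradicts (7) and proves (4). ■
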